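# Derandomized Learning over Finite Abelian Groups by Counting Leading Zeros

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of the theorem of Sitharam and Straney that a function on a finite Abelian group can be learned exactly and deterministically, given a listing of a subgroup $Q$ that contains its Fourier support. The training set is a rectangular box, whose sides are found by counting leading zeros in the listing. One character sum shows that the interpolation matrix has orthogonal rows. The proof uses no decomposition of $Q$, no matrix normal form and no duality of subgroups. For a group with invariant factors $(n_1,\ldots,n_k)$, it lowers the time bound from $\mathcal O(k^2n_1^2|Q|^2\log^3|Q|\log n_1)$ to $\mathcal O(k|Q|^2)$.

We also give short proofs of the same authors' theorems on unknown subspaces and on approximation in the sup norm. In the latter, a factor $|Q|$ disappears from the hypothesis error.

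*AMS Classification:* 68Q32, 20K01

*Keywords:* finite Abelian groups, deterministic learning, uniform training sets, Fourier interpolation

## 1. Introduction

In [11], Sitharam and Straney carried their *Always Approximately Correct* (AAC) model of learning [9] from the Boolean cube to arbitrary finite Abelian groups. Their central result, Theorem 5 of [11], concerns a learner who receives a listing of a subgroup $Q$ of $G=\mathbb Z_{n_1}\oplus\cdots\oplus\mathbb Z_{n_k}$. It states that any complex-valued function with Fourier support in $Q$ can then be learned exactly in time $\mathcal O(k^2n_1^2|Q|^2\log^3|Q|\log n_1)$.

In this paper we prove that theorem from first principles, with a smaller time bound. We first describe the existing routes to it and the ideas we owe to them.

### 1.1. Background

The proof in [11] has three stages. Character theory, including the identity $|Q||Q^\perp|=|G|$, shows that a transversal of the annihilator $Q^\perp$ is a training set. One algorithm then splits $Q$ into cyclic factors, and a second turns these factors into a transversal. The two algorithms appear as Theorems 6 and 7 of [11], with their proofs left to a companion paper [10]. Our account of [10] follows the statements quoted in [11].

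Integer lattices offer another route. The diagonal of a triangular lattice basis determines a box of coset representatives; see Kurkoski [7] for this classical device in coding theory. The Smith normal form similarly yields Fourier transforms on lattice quotients, as in Bergmann [3]. On this route one computes a normal form, bounds the cost of doing so, and passes between the lattice and its dual.

Two further lines of work are close to ours. Cerlienco and Mureddu [4] and Felszeghy, Ráth and Rónyai [5] find monomials that interpolate on a finite point set, using only comparisons of coordinates. If the elements of $Q$ are regarded as vectors of roots of unity, this gives a nonsingular interpolation system even when $Q$ is not a subgroup. The system must still be solved, and elimination takes cubic time. Agora, Grepstad and Kolountzakis [1, Theorem 1] treat boxes with sides $d_j\mid n_j$. They show that the characters indexed by a set $\Lambda$ form an orthogonal basis on such a box exactly when the $\Lambda$-translates of the box with sides $n_j/d_j$ tile $G$. Our orthogonality relation could be deduced from their theorem by verifying a tiling.

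Thus box-shaped training sets are not our invention. Neither is the chain of subgroups we use, which underlies Howell's echelon form [6] and is analogous to Sims's stabilizer chain [8]. Our contribution is the short argument: the *sizes* of the subgroups in this chain determine the box, and the same chain proves orthogonality directly. None of the results above is needed.

### 1.2. Model and Relevant Issues

An AAC learner is deterministic and obtains values of the target function by membership queries. The points queried form its *training set*, which is *uniform* if it is the same for every target in the class. When $Q$ is part of the input, a proof of learnability has to answer two questions:

- How quickly can a training set be found?
- How are the Fourier coefficients recovered from the answers?

Here each is answered by a formula.

### 1.3. Scope, Results and Significance

We prove three results.

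**(1)** Theorem 1 is the main one. It gives Theorem 5 of [11], for all finite Abelian groups and all subgroups, in time $\mathcal O(k|Q|^2)$. The training set is found in time $\mathcal O(k|Q|)$, which is linear in the input. The learner computes no generators and solves no equations, and the proof never mentions $Q^\perp$. That the training set is a transversal of $Q^\perp$ follows afterwards, in Corollary 1.

**(2)** Theorem 2 gives Theorem 8 of [11], in which $Q$ is a subspace of $\mathbb F_p^n$ and only its size is known. That proof was also left to [10]. We derive the result from Theorem 1. The point is again the short proof, since Akavia [2] has since given polynomial-time deterministic methods for finding large Fourier coefficients.

**(3)** Theorem 3 gives Theorem 9 and Corollary 2 of [11], on functions approximable in the sup norm. The usual stability argument for least squares replaces the duality theorem used there. It also improves the hypothesis error from $\mathcal O(|Q|\epsilon^2)$ to $\mathcal O(\epsilon^2)$.

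### 1.4. Organization

Section 2 fixes notation and proves the one identity we need. Section 3 contains results (1) and (2), and Section 4 contains result (3). Section 5 lists two remaining questions.

## 2. Preliminaries

### 2.1. Group theoretic preliminaries

As in [11], let $G=\mathbb Z_{n_1}\oplus\cdots\oplus\mathbb Z_{n_k}$, where $n_j\ge2$ and $n_{j+1}\mid n_j$. We represent the $j$th coordinate by an integer in $\{0,\ldots,n_j-1\}$ and write $e_j$ for the $j$th unit vector. For $q,x\in G$ put

$$\chi_q(x)=\exp\Big(2\pi i\sum_{j=1}^k \frac{q_jx_j}{n_j}\Big).$$

This expression is symmetric in $q$ and $x$, and it turns sums into products in each of them. If $A$ is a subgroup of $G$ and $z\in G$, then

$$\sum_{q\in A}\chi_q(z)=0\qquad\text{whenever }\chi_a(z)\ne1\text{ for some }a\in A. \tag{1}$$

Indeed, multiplication by $\chi_a(z)$ only permutes the terms of the sum.

If $z_j\neq0$ then $\chi_{e_j}(z)\ne1$. So (1), with $A=G$, shows that the $|G|$ functions $\chi_q$ are an orthonormal basis for the inner product $\langle f,g\rangle=|G|^{-1}\sum_x f(x)\overline{g(x)}$. Hence every $f:G\to\mathbb C$ equals $\sum_q\hat f(q)\chi_q$, where $\hat f(q)=\langle f,\chi_q\rangle$. We write $\|f\|_2^2=\langle f,f\rangle$ and $\|f\|_\infty=\max_x|f(x)|$, and $\operatorname{spt}\hat f$ for the set where $\hat f\ne0$.

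A *transversal* of a subgroup $A$ is a set that meets each coset of $A$ exactly once. The *annihilator* of $A$ is the subgroup $A^\perp=\{z:\chi_a(z)=1\text{ for all }a\in A\}$.

### 2.2. The Classes and the Model

We keep the notation of [11].

**Definition 1.** *For $Q\subseteq G$ and $\epsilon\ge0$, let*

- *$D_0^{G,Q}$ be the complex span of $\{\chi_q:q\in Q\}$;*
- *$C_0^{G,Q}$ be the set of $\{0,1\}$-valued members of $D_0^{G,Q}$;*
- *$C_\epsilon^{G,Q,\infty}$ be the set of $f:G\to\{0,1\}$ with $\|f-g\|_\infty\le\epsilon$ for some $g\in D_0^{G,Q}$.*

To learn $f\in D_0^{G,Q}$ *exactly* is to output $(q,\hat f(q))$ for every $q\in Q$. Arithmetic operations have unit cost, and writing down a query or evaluating $\chi_q(x)$ costs $\mathcal O(k)$. This agrees with the accounting in the proofs of Theorems 4 and 5 of [11], where a $|Q|\times|Q|$ matrix of character values is built in time $\mathcal O(k|Q|^2)$ and applied in time $\mathcal O(|Q|^2)$.

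## 3. Learning the Class $D_0^{G,Q}$

We start by writing down the training set.

**Definition 2.** *Let $Q$ be a subgroup of $G$. Let $Q_j$ consist of the elements of $Q$ whose first $j$ coordinates are zero, so that $Q=Q_0\supseteq Q_1\supseteq\cdots\supseteq Q_k=\{0\}$. The* box *of $Q$ is*

$$S=\{x\in G:\ 0\le x_j<d_j\text{ for all }j\},\qquad\text{where } d_j=\frac{|Q_{j-1}|}{|Q_j|}.$$

**Theorem 1.** *Let $Q$ be a subgroup of $G$ with box $S$. Then $|S|=|Q|$, and for all $f\in D_0^{G,Q}$ and $q\in Q$,*

$$\hat f(q)=\frac1{|Q|}\sum_{x\in S}f(x)\overline{\chi_q(x)}. \tag{2}$$

*Given a listing of $Q$, a deterministic learner finds the uniform training set $S$ in time $\mathcal O(k|Q|)$ and learns $f$ exactly in time $\mathcal O(k|Q|^2)$.*

**Proof.** The homomorphism $q\mapsto q_j$ from $Q_{j-1}$ to $\mathbb Z_{n_j}$ has kernel $Q_j$, so its image has order $d_j$. Thus $d_j\mid n_j$, and the image consists of the multiples of $n_j/d_j$. In particular $|S|=d_1\cdots d_k=|Q|$, so the matrix $H=[\chi_q(x)]_{x\in S,\,q\in Q}$ is square.

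Let $x,y$ be distinct points of $S$, and let $j$ be the last coordinate in which they differ. Take $a\in Q_{j-1}$ with $a_j=n_j/d_j$. Since $a$ vanishes before coordinate $j$ and $x-y$ vanishes after it,

$$\chi_a(x-y)=\exp\big(2\pi i\,(x_j-y_j)/d_j\big).$$

This is not $1$, because $0<|x_j-y_j|<d_j$. By (1),

$$\sum_{q\in Q}\chi_q(x)\overline{\chi_q(y)}=\sum_{q\in Q}\chi_q(x-y)=0 .$$

So the rows of $H$ are orthogonal. Each has squared length $|Q|$, whence $H^{-1}=\overline H^{\,t}/|Q|$. Applying this inverse to the equations $f(x)=\sum_{q\in Q}\chi_q(x)\hat f(q)$, $x\in S$, gives (2).

The learner obtains all the numbers $|Q_j|$ by scanning the leading zeros of each listed element, and then writes out $S$. Both steps take time $\mathcal O(k|Q|)$. It queries $f$ on $S$ and evaluates the $|Q|$ sums (2) in time $\mathcal O(k|Q|^2)$. $\square$

This completes the proof of Theorem 5 of [11].

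**Example.** Let $G=\mathbb Z_4\oplus\mathbb Z_4$ and $Q=\{(0,0),(2,1),(0,2),(2,3)\}$. The numbers $|Q_j|$ are $4,2,1$, so $S=\{0,1\}\times\{0,1\}$. Since $Q$ is cyclic of order $4$, the sides of the box need not be the invariant factors of $Q$. The learner never has to find those factors.

The transversal that Theorems 6 and 7 of [11] are used to construct is now available in linear time.

**Corollary 1.** *The box of $Q$ is a transversal of $Q^\perp$.*

**Proof.** For $z\in G$ let $v_z=(\chi_q(z))_{q\in Q}$. By (1), $v_z$ and $v_x$ are orthogonal exactly when $z-x\notin Q^\perp$. The vectors $v_x$, $x\in S$, are pairwise orthogonal, so $S$ meets each coset at most once. They are also a basis of $\mathbb C^Q$, so no $v_z$ is orthogonal to all of them. Hence $S$ meets every coset. $\square$

Next we withhold the listing of $Q$. Let $G=\mathbb F_p^n$ with $p$ prime. Then $Q^\perp$ is the orthogonal space of $Q$ under the dot product, so linear algebra gives $\dim Q^\perp=n-\dim Q$ and $(Q^\perp)^\perp=Q$. Every $d_j$ is $1$ or $p$, so the box of $Q$ is spanned by $\dim Q$ unit vectors. (In coding theory their indices are called an information set.) The learner can therefore search for a box.

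**Theorem 2.** *Let $f:\mathbb F_p^n\to\{0,1\}$, and let $Q$ be the span of $\operatorname{spt}\hat f$. A deterministic learner who knows $|Q|$ but not $Q$ can learn $f$ exactly in time $\mathcal O(n^{\log_p|Q|+1}|Q|^2)$.*

**Proof.** Write $|Q|=p^r$. If $r=0$ then $f$ is constant and one query suffices, so assume $r\ge1$. Call $t$ a *period* on a subspace $V$ if $t\in V$ and $f(v+t)=f(v)$ for all $v\in V$. The learner tries the $\binom nr$ subspaces spanned by $r$ unit vectors until it finds one with no nonzero period.

The search succeeds, because the box $S$ of $Q$ qualifies. To see this, let $t$ be a period on $S$. The function

$$f(x+t)-f(x)=\sum_{q\in Q}\hat f(q)\big(\chi_q(t)-1\big)\chi_q(x)$$

vanishes on $S$, so its coefficients vanish by (2). Thus $\chi_q(t)=1$ for all $q\in\operatorname{spt}\hat f$, and hence for all $q\in Q$. Both $t$ and $0$ now lie in $S\cap Q^\perp$, so $t=0$ by Corollary 1.

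Let $V$ be the subspace found. Translation by an element of $Q^\perp$ leaves $f$ unchanged, so $V\cap Q^\perp=\{0\}$. By dimension, $\mathbb F_p^n=V\oplus Q^\perp$. Let $T$ be the matrix of the projection onto $V$ with kernel $Q^\perp$. Its $j$th column $t=Te_j$ satisfies

$$f(v+t)=f(v+e_j)\qquad\text{for all }v\in V.$$

No other $t\in V$ does, since the difference of two solutions is a period on $V$. The learner therefore finds each column by trying all $t\in V$. The rows of $T$ span $(\ker T)^\perp=Q$, and only the $r$ rows indexed by the coordinates of $V$ are nonzero. The learner lists $Q$ from these rows and applies Theorem 1, in time $\mathcal O(n|Q|^2)$.

The two searches make at most $\big(\binom nr+n\big)|Q|\le 2n^r|Q|$ trials. Each compares two translates of $f$ at $|Q|$ points, in time $\mathcal O(n|Q|)$. The total is $\mathcal O(n^{r+1}|Q|^2)$. $\square$

## 4. The Class $C_\epsilon^{G,Q,\infty}$

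Here $Q$ is a fixed transversal and the training set is a subgroup. The averages in (2) now serve as estimates.

**Theorem 3.** *Let $Q$ be a transversal of a subgroup $K$ of $G$, and let $S=K^\perp$. Then $|S|=|Q|$. For $f:G\to\mathbb C$ put*

$$\tilde f(q)=\frac1{|S|}\sum_{x\in S}f(x)\overline{\chi_q(x)},\qquad h=\sum_{q\in Q}\tilde f(q)\chi_q .$$

*If $f\in C_\epsilon^{G,Q,\infty}$, then $|\tilde f(q)-\hat f(q)|\le2\epsilon$ for all $q\in Q$, and $\|f-h\|_2\le2\epsilon$.*

**Proof.** For $y\in G$, evaluating the middle sum below by (1) in both orders gives

$$|K|\sum_{x\in S}\chi_y(x)=\sum_{x\in G}\sum_{u\in K}\chi_{y+u}(x)=\begin{cases}|G|&\text{if }y\in K,\\ 0&\text{otherwise.}\end{cases}$$

Taking $y=0$ gives $|S|=|G|/|K|=|Q|$. Taking $y=q-q'$ shows that the $\chi_q$, $q\in Q$, are orthonormal with respect to averaging over $S$.

Write $f=g+w$ with $g\in D_0^{G,Q}$ and $\|w\|_\infty\le\epsilon$. By this orthonormality, $\tilde g=\hat g$ on $Q$. Hence $\tilde f(q)-\hat f(q)=\tilde w(q)-\hat w(q)$, and each term on the right is an average of numbers of modulus at most $\epsilon$. This proves the first bound.

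Moreover $h-g=\sum_{q\in Q}\tilde w(q)\chi_q$. Parseval's identity on $G$ and Bessel's inequality on $S$ give

$$\|h-g\|_2^2=\sum_{q\in Q}|\tilde w(q)|^2\le\frac1{|S|}\sum_{x\in S}|w(x)|^2\le\epsilon^2 .$$

Therefore $\|f-h\|_2\le\|w\|_2+\|g-h\|_2\le2\epsilon$. $\square$

**Remark.** The sampling functions required by Theorem 9 of [11] are $s_q=\chi_q/|S|$ on $S$ and $s_q=0$ elsewhere. If they are prepared in advance, as in Corollary 2 of [11], the coefficients of $h$ are computed in time $\mathcal O(|Q|^2)$. Rounding the real part of $h$ to the nearer of $0$ and $1$ can give a wrong value only where $|f-h|\ge1/2$. The resulting Boolean hypothesis thus errs on at most a $16\epsilon^2$ fraction of $G$.

## 5. Open Problems

**(1)** Theorem 3 assumes that $K$ is known. Suppose, as in the second problem of [11, Section 7], that only a listing of the transversal $Q$ is given. The methods of [4, 5] produce a training set with a nonsingular matrix. Is there a rule as simple as Definition 2 that produces one with orthogonal rows?

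**(2)** Can the exhaustive search in Theorem 2 be replaced by a polynomial-time procedure with an equally short, self-contained proof?
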